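# A Dichotomy Theorem for Training Arbitrary Networks on Samples of Sparseness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When training a network is NP-hard, one may hope that a larger network is easier to train. We determine exactly when this is so for binary examples with at most two non-zero components. The result covers all neuron types, weight sets, and architectures. It excludes only the *universal* hypothesis classes, which can store every binary table indexed by two groups of inputs.

The dividing line is given by two $4\times 3$ matrices and their transposes. If a network can produce none of them, every sample of sparseness two that it fits is also fitted by one explicit class that is trainable in polynomial time. If it can produce one of them, the consistency problem is NP-hard for every non-universal class that extends it. Thus, if P $\neq$ NP, there is a greatest efficiently trainable non-universal class for these samples. The hardness proofs use the $d$-to-1 games theorem with perfect completeness, established in two recent preprints.

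**Keywords:** neural network, consistency problem, dichotomy theorem, sparse sample, VC dimension, NP-hardness

## 1. Introduction

Hardness results for neural learning usually concern one architecture at a time. They show that its consistency problem, the question whether some choice of weights reproduces a given sample, is NP-hard. A learner, however, is free to change the architecture. Pitt and Valiant (1988) and Blum and Rivest (1992) observed that a hard consistency problem can become easy when the hypothesis class is enlarged. One would therefore like to know which networks can be rescued in this way.

Schmitt (2004) measured samples by their sparseness, the largest number of 1s in an example, and their coincidence, the largest number of 1s shared by two examples. He located the border between polynomial time and NP-completeness for single threshold neurons, and asked for dichotomy theorems covering other neuron types and networks.

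We give such a theorem for all network types at once, at the first non-trivial values of these measures: coincidence 1 and sparseness 2. A network then assigns an output to each pair of inputs, and so produces binary matrices. If all matrices can be produced, the class is no better than a look-up table, and we call it universal. Among the remaining classes we exhibit one, the tree type, that is trainable in polynomial time. We prove that every non-universal class which fits a sample of sparseness 2 beyond the reach of the tree type has an NP-hard consistency problem.

The obstructions are two matrices and their transposes. The first is already produced by the conjunction of two threshold neurons. For this matrix we prove more: it is hard to fit the samples it generates by any non-universal class at all.

The closest earlier results restrict the form of the hypothesis. Khot and Saket (2011) showed hardness of learning an intersection of two halfspaces by a function of a constant number of halfspaces, on unrestricted samples. Hardt et al. (2014) reduced graph coloring to low-rank matrix completion with bounded entries, and Fei et al. (2026) thereby obtained NP-hardness for rank three against any constant rank. Our hypotheses are constrained only by their VC dimension. Bourneuf et al. (2026) proved that the Gap-Hamming matrices have no completions of bounded VC dimension. That is a statement about particular matrices, whereas we must decode a solution of a hard problem from any such completion.

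The source of hardness is the $d$-to-1 games theorem with perfect completeness (Fei et al., 2026; OpenAI, 2026), stated in Appendix A. Either of these preprints suffices. We follow Dinur et al. (2009) in decoding short lists of influential coordinates. Two further ingredients are needed. One is a list lemma for arbitrary matrices of bounded VC dimension. The other is a reduction in which pairs of coordinates are merged gradually, so that a single distribution can be compared with many shifts of another.

Section 2 contains the definitions and Section 3 the theorems. Hardness is proved in Section 4, and the algorithm is given in Section 5. Section 6 says what remains open. Two lemmas used in Section 4 are proved in the appendices.

## 2. Networks, Samples, Problems, and Matrices

### 2.1 Networks

A *network type* $\mathcal F$ consists of a set $W$ of weights, a set $\Theta$ of global parameters, and, for each $\theta\in\Theta$, a map $\varphi_\theta$ from finite sequences over $W$ to $\{0,1\}$. On $\{0,1\}^n$ it computes the functions
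$$f(x)=\varphi_\theta(w_{i_1},\dots,w_{i_s}),$$
where $w_1,\dots,w_n\in W$ and $i_1<\dots<i_s$ are the positions of the 1s in $x$. Nothing else is assumed.

For a feedforward network whose inputs feed $r$ first-layer units, $w_i\in\mathbb R^r$ collects the weights leaving input $i$. All other weights and thresholds go into $\theta$, and $\varphi_\theta$ applies the network to the sum of its arguments. Binary weights, product units, and max-pooling units fit the definition as well.

### 2.2 Samples and Consistency Problems

A *sample* is a set $S\subseteq\{0,1\}^n\times\{0,1\}$. It has *sparseness* $d$ if each of its vectors has at most $d$ ones. It has *coincidence* $c$ if distinct vectors have inner product at most $c$. Sparseness 2 implies coincidence 1.

The sample is *consistent with* $\mathcal F$ if some function computed by $\mathcal F$ gives every vector its label. Deciding this under the two restrictions is the problem $\mathcal F$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$.

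A type $\mathcal H$ *extends* $\mathcal F$ if every sample of sparseness 2 that is consistent with $\mathcal F$ is consistent with $\mathcal H$.

### 2.3 Matrices

A finite binary matrix $M$ *occurs* in $\mathcal F$ if there are $\theta$ and weights for its rows and columns such that $M(a,b)=\varphi_\theta(w_a,w_b)$. Occurrence is preserved when rows or columns are permuted, deleted, or repeated. A matrix can be written as a sample with one input per row, followed by one input per column. Hence occurrence is also preserved by extensions.

A type is *universal* if every binary matrix occurs in it. It then shatters $\lfloor n^2/4\rfloor$ vectors with two 1s.

Say that a matrix has *dimension at most* $k$ if its rows, and also its columns, form a family of VC dimension at most $k$. If some $k\times k$ matrix does not occur in a type, all matrices that do occur have dimension at most $k$. Every fixed architecture of threshold, piecewise polynomial, or standard sigmoidal units is non-universal, since $w\mapsto\varphi_\theta(w,w')$ ranges over a family of finite VC dimension (Anthony and Bartlett, 1999, Chapter 8).

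The two decisive matrices are
$$P=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0&0\\1&1&0\\1&0&1\\0&0&1\end{pmatrix}.$$
As bipartite graphs, $P$ is the path on seven vertices and $Q$ is the tree with three legs of lengths 1, 2, and 3.

### 2.4 The Tree Type

A weight of the *tree type* $\mathcal T$ consists of a bit and two infinite binary words, its row word and its column word. The parameter $\theta$ assigns a bit to every finite binary word.

On a pair $(w,w')$ the output is $\theta(\pi)$, where $\pi$ is the shortest prefix of the row word of $w$ that is not a prefix of the column word of $w'$. If these two words are equal, the output is 0. A single weight yields its bit, the empty sequence yields the value of $\theta$ on the empty word, and longer sequences yield 0.

## 3. Dichotomy Theorems

The main result is the following.

**Theorem 1** *Let $\mathcal F$ be any network type.*

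*(a) If none of $P,Q,P^\top,Q^\top$ occurs in $\mathcal F$, then $\mathcal T$ extends $\mathcal F$. The type $\mathcal T$ is non-universal, and $\mathcal T$-CONSISTENCY WITH SPARSENESS 2 is solvable constructively in polynomial time.*

*(b) If one of these matrices occurs in $\mathcal F$, then $\mathcal H$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is NP-hard for every non-universal $\mathcal H$ that extends $\mathcal F$, and for all $c\ge1$ and $d\ge2$.*

For the matrix $P$, hardness persists when the sample is promised to come from $\mathcal F$.

**Theorem 2** *Let $P$ or $P^\top$ occur in $\mathcal F$, and let $\mathcal H$ be non-universal. There is a polynomial-time reduction from 3SAT to samples of coincidence 1 and sparseness 2 that maps satisfiable formulas to samples consistent with $\mathcal F$, and unsatisfiable formulas to samples not consistent with $\mathcal H$.*

For threshold networks we obtain the border for all values of $c$ and $d$. Given $g:\{0,1\}^r\to\{0,1\}$, let $\mathcal L[g]$ be the type that applies $g$ to $r$ linear threshold neurons with real weights.

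**Corollary 3** *$\mathcal L[g]$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is NP-complete if $g$ depends on at least two arguments, $c\ge1$, and $d\ge2$. For such $g$, Theorem 2 applies to $\mathcal L[g]$. In all other cases the problem is solvable in polynomial time.*

Thus no fixed number of additional sigmoidal or rectified linear units, in any number of layers, makes it easy to fit the samples of two threshold neurons.

Theorem 1 is phrased in terms of extensions because individual types obey no dichotomy. Take an undecidable set $\Lambda$ of primes, and let $W$ consist of infinitely many copies of $\mathbb Z_m$ for each $m\in\Lambda$. Let the output be 1 exactly on the pairs $(w,w+1)$ within a copy.

For prime $m$, the positive examples $\{1,2\},\dots,\{m+1,m+2\},\{1,m+2\}$ are consistent with this type if and only if $m\in\Lambda$. So its consistency problem is not in P. On the other hand, each connected component of the positive examples can be placed in its own copy, and all moduli above $n$ behave alike. The problem is therefore easy given $\Lambda\cap[1,n]$, and it is not NP-hard unless NP $\subseteq$ P/poly.

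## 4. NP-Hard Problems

Reversing the order of the inputs transposes the occurring matrices without affecting complexity. It therefore suffices to treat $P^\top$ and $Q$.

### 4.1 Two Tools

Let $D_N$ be the digraph formed by directed cycles of lengths $N$ and $N+1$ that share a single vertex $o$. The first tool is proved in Appendix A.

**Lemma 4** *For all $N\ge2$ and $h$ there is a polynomial-time reduction from 3SAT to digraphs $G$ with the following property. Satisfiable formulas yield digraphs with a homomorphism to $D_N$, and unsatisfiable formulas yield digraphs without a proper $h$-coloring.*

A coupling of two finite distributions is *connected* if its support is a connected bipartite graph on their supports.

Let $\nu,\nu'$ be finite product distributions. Divide the coordinates of each into the same number of blocks, each with at most $m$ coordinates and possibly empty. An *$(m,\gamma)$-coupling* joins the $i$th block of $\nu$ to the $i$th block of $\nu'$ by a connected coupling whose non-zero probabilities are at least $\gamma$, independently for different $i$. The second tool is proved in Appendix B.

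**Lemma 5** *For all $k,m$ and $\gamma,\delta>0$ there is a number $L$ with the following property. To every finite product distribution $\nu$ and every family $\mathcal X$ of binary functions on its domain with VC dimension at most $k$, one can assign a list $I(\mathcal X,\nu)$ of at most $L$ coordinates so that the following holds.*

*Let $F(x,y)$ be a binary matrix whose columns lie in such a family $\mathcal X$ and whose rows lie in such a family $\mathcal Y$. Suppose that $F$ has mean at least $\delta$ under $\nu\times\nu'$ and mean $0$ under an $(m,\gamma)$-coupling. Then, for some $i$, the list $I(\mathcal X,\nu)$ meets the $i$th block of $\nu$ and the list $I(\mathcal Y,\nu')$ meets the $i$th block of $\nu'$.*

The point is that the lists depend neither on the coupling nor on its blocks.

### 4.2 The Reduction

Fix a binary matrix $M$ with row set $A$ and column set $B$. A tuple of rows and a tuple of columns are *$\ell$-adjacent* if $M$ has the value $\ell$ in every coordinate. Two distributions are *$\ell$-linked* if they have a connected coupling supported on $\ell$-adjacent pairs.

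Call $M$ *tight* if

- its 0s form a connected bipartite graph on $A\cup B$, and so do its 1s;
- the digraph with an arc $a\to b$ for each entry $M(a,b)=1$ and an arc $b\to a$ for each entry $M(a,b)=0$ is strongly connected.

For a tight matrix, take a closed walk through all arcs. Its frequencies on the 1s and on the 0s have the same marginals. This gives rational distributions $p_*$ on $A$ and $q_*$ on $B$, of full support, that are both 0-linked and 1-linked by rational couplings.

A *schedule* is a sequence of *stages* $(p_\sigma,q^0_\sigma,q^1_\sigma)$, $\sigma=0,\dots,s$, where $p_\sigma$ is a distribution on $A^2$ and $q^0_\sigma,q^1_\sigma$ are distributions on $B^2$. We require:

1. $p_\sigma$ and $q^\ell_\sigma$ are $\ell$-linked, for $\ell=0,1$.
2. Consecutive stages agree in $p$, or in both $q^0$ and $q^1$.
3. At stage 0 the two coordinates are equal, with distributions $p_*,q_*,q_*$.
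4. At stage $s$ the two coordinates are independent, with distributions $p_*,q_*,q_*$.

By the first two conditions, $p_\sigma$ and $q^\ell_{\sigma'}$ are $\ell$-linked whenever $|\sigma-\sigma'|\le1$.

A *layout* is a partition of a finite set $V$ into *cells*, each either a singleton or an ordered pair, with a stage assigned to each pair. It defines distributions $\nu$ on $A^V$ and $\nu^0,\nu^1$ on $B^V$. Cells are independent, pairs follow their stage, and singletons follow $p_*,q_*,q_*$.

**Lemma 6** *Let $M$ be tight and have a schedule, and let $k$ and $\delta>0$ be given. There are a layout and a polynomial-time reduction from 3SAT to samples with the following properties. The inputs are "rows" $U\times A^V$ followed by "columns" $U\times B^V$, for some set $U$. Each example consists of one row and one column.*

*(i) For a satisfiable formula, the sample is consistent with every type in which $M$ occurs.*

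*(ii) If $x,y$ are $\ell$-adjacent and $v\in U$, then $(v,x),(v,y)$ is an example with label $\ell$.*

*(iii) Suppose that the formula is unsatisfiable and that a matrix $F$ of dimension at most $k$ agrees with the sample. Then there are $u,v\in U$ such that, for both $\ell=0$ and $\ell=1$,*
$$\Pr_{(x,y)\sim\nu\times\nu^\ell}\big[F((u,x),(v,y))\ne\ell\big]<\delta. \tag{1}$$

**Proof** Fix connected couplings for $p_*,q_*$ and for all stages, and let $\gamma$ be their least non-zero probability. Take $L$ from Lemma 5 with $m=2$, and put
$$K=8L^2+1,\qquad T=s(K+1),\qquad N=4T.$$

*The layout.* Let $V$ be the vertex set of $D_N$. Its *levels* are $V_0=\{o\}$ and, for $0<i<2T$, the pair $V_i$ of vertices $i$ steps after $o$ and the pair $V_{-i}$ of vertices $i$ steps before $o$. The vertex on the short cycle is listed first. Put
$$\sigma(i)=\min\{s,\lfloor |i|/(K+1)\rfloor\}.$$
For $0<|i|<T$, make $V_i$ a cell of stage $\sigma(i)$. All other cells are singletons. By condition 4, every level $V_i$ with $i\ne0$ is then distributed according to stage $\sigma(i)$.

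*The sample.* Let $G$ be the digraph from Lemma 4 with $h=K4^{2N}$, and let $U$ be its vertex set. Include $(u,x),(v,y)$ with label $\ell$ if there is $j\in\{0,\dots,K\}$ such that $G$ has a walk of length $j$ from $u$ to $v$ and
$$M(x_\alpha,y_\beta)=\ell\quad\text{for every walk of length $j$ in $D_N$, from $\alpha$ to $\beta$.} \tag{2}$$

The case $j=0$ gives (ii). If $\psi:G\to D_N$ is a homomorphism, give $(u,x)$ the weight of row $x_{\psi(u)}$ of $M$, and give $(v,y)$ the weight of column $y_{\psi(v)}$. This proves (i).

*Couplings for all shifts.* We claim that for $1\le j\le K$ there is a $(2,\gamma)$-coupling of $\nu$ and $\nu^\ell$, with cells as coordinates, whose support satisfies (2). For $-T-j<i<T$, match the row block $V_i$ with the column block $V_{i+j}$.

- If $i\le0\le i+j$, then $x$ is constant on $V_i$ and $y$ is constant on $V_{i+j}$. Use the coupling of $p_*$ and $q_*$.
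- Otherwise the walks of length $j$ from $V_i$ stay on their own cycles. Since $|\sigma(i)-\sigma(i+j)|\le1$, the schedule supplies a coupling.

Every remaining row vertex is a singleton cell and starts a unique walk of length $j$. These walks end bijectively in the remaining column vertices, which are singletons too. Couple each such pair as $p_*$ and $q_*$. This proves the claim.

Two given cells lie in matched blocks for at most two values of $j$. Indeed, fix a vertex $\alpha$ in the first and $\beta$ in the second. If the blocks are matched, a walk of length $j$ leads from $\alpha$ to $\beta$ or to the other vertex of the level of $\beta$. As $K<N$, two vertices are joined by at most one walk of length at most $K$.

*Proof of (iii).* For $u\in U$, let $\mathcal X^\ell_u$ consist of the indicator functions $x\mapsto[F((u,x),b)\ne\ell]$, where $b$ runs through all columns of $F$. Define $\mathcal Y^\ell_u$ likewise from the rows. Put
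$$I_u=\bigcup_\ell I(\mathcal X^\ell_u,\nu),\qquad J_u=\bigcup_\ell I(\mathcal Y^\ell_u,\nu^\ell).$$
Color $u$ by $(I_u,J_u)$. This uses at most $4^{2N}$ colors.

There must be a monochromatic walk $v_0,\dots,v_K$. Otherwise, adding to each color the length of the longest monochromatic walk ending at the vertex would give a proper $h$-coloring. Let $(I,J)$ be the color of this walk.

Suppose that (1) fails for $u=v_0$, $v=v_j$, and some $\ell$. The indicator of the event in (1) vanishes on the support of the coupling for shift $j$. By Lemma 5, a cell of $I$ and a cell of $J$ lie in matched blocks. This is possible for at most $2|I||J|\le8L^2<K$ values of $j$. So some $v_j$ satisfies (1) for both labels. ∎

### 4.3 Constructing Schedules

To *add* a set to a distribution means to mix in the uniform distribution on that set, with a small positive rational weight.

**Lemma 7** *Let $M$ be tight, and let $(p,q^0,q^1)$ end a sequence satisfying conditions 1–3. Either of the following steps preserves these conditions:*

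- *adding to $p$ a set whose members have, for each $\ell$, an $\ell$-neighbor in the support of $q^\ell$;*
- *adding to each $q^\ell$, with the same weight, a set whose members have an $\ell$-neighbor in the support of $p$.*

*If $p$ has full support, the sequence can be completed to a schedule in which $(q^0,q^1)$ runs through rational convex combinations of its present value and $(q_*^2,q_*^2)$.*

**Proof** Being $\ell$-linked is stable under small perturbations, provided that each new support point has an $\ell$-neighbor in the old support of the other side. To see this, put the mass of each new point on one such pair. The remaining errors in the two marginals are small and have equal totals. They can be removed by small changes along a spanning tree of the old coupling, working inwards from its leaves. This justifies both steps.

The product distributions $p_*^2,q_*^2$ are $\ell$-linked, because walks in the two coordinates can be padded to equal length. Move each of the three distributions linearly to its product distribution, with parameter $t\in[0,1]$. Mixing the couplings shows that $p(t)$ and $q^\ell(t)$ are $\ell$-linked.

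Since $p(t)$ has full support, all points have the neighbors needed for stability. By compactness, $p(t)$ and $q^\ell(t')$ are $\ell$-linked whenever $|t-t'|$ is small enough. Advance $t$ and $t'$ alternately in small rational steps. ∎

### 4.4 The Matrix $P$

Let $z$ be a row of a matrix, and let $B_\ell$ be the set of columns in which $z$ has the entry $\ell$. The matrix is *pivoted*, with pivot $z$, if

- every other row takes both values on $B_0$ and both values on $B_1$;
- every column takes both values on the other rows.

The matrix $P^\top$ is pivoted by its middle row. So the following result contains Theorem 2.

**Theorem 8** *The conclusion of Theorem 2 holds whenever a pivoted matrix $M$ occurs in $\mathcal F$ and $\mathcal H$ is non-universal.*

**Proof** The graph of the entries $\ell$ is connected: $z$ is joined to $B_\ell$, every other row has a neighbor in $B_\ell$, and every column has a neighbor. In the digraph, $z$ reaches every other row through $B_1$, and every other row reaches $z$ through $B_0$. Every column has an incoming and an outgoing arc. So $M$ is tight.

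Starting from stage 0, apply Lemma 7 three times. Here $a,a'$ denote rows other than $z$.

1. Add all $(z,a)$ and $(a,z)$ to $p$. They are $\ell$-adjacent to $(b,b)$ for any $b\in B_\ell$ with $M(a,b)=\ell$.
2. Add $B_1\times B_0$ to both $q^0$ and $q^1$. Each of its members is 1-adjacent to some $(z,a)$ and 0-adjacent to some $(a,z)$.
3. Add all $(a,a')$ to $p$. They have neighbors of both kinds in $B_1\times B_0$.

Now $p$ has full support, and we obtain a schedule with $q^0=q^1$ throughout. Apply Lemma 6 with $\delta=1/2$ and a bound $k$ on the dimension of the matrices occurring in $\mathcal H$. Since $\nu^0=\nu^1$, the two probabilities in (1) sum to 1, so they cannot both be below $\delta$. Hence an unsatisfiable formula yields a sample that is not consistent with $\mathcal H$. ∎

### 4.5 The Matrix $Q$

For $Q$ we use a schedule with $q^0\ne q^1$. Then (1) is no longer contradictory, but it forces a pivoted matrix to occur. Together with Theorem 8, the next result proves Theorem 1(b).

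**Theorem 9** *If $Q$ occurs in a non-universal type $\mathcal H$, then $\mathcal H$-CONSISTENCY WITH COINCIDENCE 1 AND SPARSENESS 2 is NP-hard.*

**Proof** By Theorem 8 we may assume that no pivoted matrix occurs in $\mathcal H$. Name the rows of $Q$ by their entries and the columns $1,2,3$. The 0s and the 1s both form spanning trees, and the closed walk
$$100\to1\to001\to3\to110\to2\to101\to3\to100$$
visits all rows and columns. So $Q$ is tight.

*The schedule.* Add $\{(1,3),(3,1)\}$ to $q^1$ and $\{(2,3),(3,2)\}$ to $q^0$, with weight $\varepsilon$. The required neighbors are $(101,101)$ and $(100,100)$, respectively. Now the support of $q^1$ contains $\{1,3\}^2$, and that of $q^0$ contains $\{2,3\}^2$. Every row has a 1 in column 1 or 3, and a 0 in column 2 or 3. So we may add all of $A^2$ to $p$ and complete the schedule by Lemma 7.

*Auxiliary rows.* For every stage there is a distribution $r_\sigma$ on $A^2$ that has a rational coupling with $q^{\ell'}_\sigma$ on $\ell$-adjacent pairs, for all four choices of $\ell,\ell'$. These couplings need not be connected.

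At stage 0 take $p_0$. At the next two stages, add $\{(110,001),(001,110)\}$ to $p_0$ with weight $\varepsilon$. This works because $(110,001)$ is 1-adjacent to $(1,3)$ and $(2,3)$, and 0-adjacent to $(3,1)$ and $(3,2)$, and symmetrically for $(001,110)$. At the later stages take the corresponding convex combinations with $p_*^2$.

Regard singleton cells as one more stage, with $r=p_*$ and $q^0=q^1=q_*$. Let $t$ be a common denominator of all these couplings. An *$r$-table* consists of a sequence of length $t$ for each stage $\sigma$, with empirical distribution $r_\sigma$. Define $q^0$-tables and $q^1$-tables likewise. The couplings show that, for all $\ell,\ell'$, every $r$-table is $\ell$-adjacent to some $q^{\ell'}$-table, and every $q^{\ell'}$-table is $\ell$-adjacent to some $r$-table.

*The reduction.* Let $e$ be the number of $q^0$-tables plus the number of $q^1$-tables. It depends only on the schedule. Apply Lemma 6 with $\delta=1/e$ and the dimension bound of $\mathcal H$. Satisfiable formulas give samples consistent with $\mathcal H$. Suppose that an unsatisfiable formula does too. Let $F$ be the resulting matrix, which occurs in $\mathcal H$, and take $u,v$ as in (1).

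Choose a uniform index in $\{1,\dots,t\}$ independently for each cell. A table $Z$ then defines a vector $\hat Z$ indexed by $V$: in each cell, read the sequence of its stage at the chosen index. Adjacent tables give adjacent vectors. For a $q^\ell$-table, $\hat Z$ has distribution $\nu^\ell$.

Draw $x\sim\nu$ independently. By (1) and the union bound, some outcome satisfies
$$F((u,x),(v,\hat Z))=\ell\quad\text{for both $\ell$ and all $q^\ell$-tables $Z$.}$$
Form the matrix with the row $(u,x)$, a row $(v,\hat Z)$ for each $r$-table, and a column $(v,\hat Z)$ for each $q^0$-table and each $q^1$-table. By Lemma 6(ii), it is pivoted with pivot $(u,x)$. It occurs in $\mathcal H$, a contradiction. ∎

### 4.6 Threshold Networks

**Proof of Corollary 3** Let $g$ depend on at least two arguments. Then some restriction of $g$ to two arguments depends on both. Otherwise, an argument to which $g$ is sensitive at one point would be the only such argument there and at all neighboring points, and hence everywhere.

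Up to negations, this restriction is AND or XOR. Neurons can be made constant or negated, and complementing $P$ only permutes its rows. Each row $a$ of $P$ is an interval $[s_a,t_a]$ of columns, so
$$P(a,b)=[b\ge s_a]\wedge[b\le t_a]=[b\ge s_a]\oplus[b\ge t_a+1].$$
Thus $P$ occurs in $\mathcal L[g]$, and Theorem 2 applies. For membership in NP, guess the outputs of the neurons and use linear programming.

Constant $g$ is trivial. If $g$ depends on one argument, the problem is a linear program. If $g$ is not constant and $c=0$ or $d\le1$, distinct vectors have disjoint supports. One neuron then fits every sample without contradictory labels. ∎

## 5. Problems Solvable in Polynomial Time

The *lines* of a matrix are its rows and columns. A possibly partial matrix *splits* if there are bits $t_0,t_1$ and a partition of its lines into non-empty sets $L_0,L_1$ with the following property: for $a=0,1$, every specified entry with row in $L_a$ and column in $L_{1-a}$ equals $t_a$.

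We use a theorem of Fouquet et al. (1999); see also Korpelainen and Lozin (2011, Theorem 16). In our terms it reads: *a binary matrix contains none of $P,Q,P^\top,Q^\top$, up to permutations, if and only if all its submatrices with at least two lines split.* The greedy method below parallels the one of Golumbic et al. (1995) for cographs.

**Algorithm 1** SPLIT$(L,\pi)$, for a set $L$ of lines and a binary word $\pi$

1. If $L$ is a single line, give it the word $\pi000\ldots$ and return.
2. Find a split $(L_0,L_1,t_0,t_1)$ of the submatrix on $L$. If there is none, reject.
3. For $a=0,1$, set $\theta(\pi a):=t_a$ and call SPLIT$(L_a,\pi a)$.

**Proof of Theorem 1(a)** Every matrix with at least two lines that occurs in $\mathcal T$ splits. Divide its lines by the first letter at which their words do not all agree; if the words are all equal, the matrix is zero. In particular, $P$ does not occur, so $\mathcal T$ is non-universal.

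Let $S$ have sparseness 2, and reject it if it has contradictory labels. Examples with fewer than two 1s are fitted by the bits reserved for them. The others define a partial $n\times n$ matrix, with entry $(i,j)$ given by the example with 1s at $i<j$. Run Algorithm 1 on all lines and the empty word. If it does not reject, its output fits $S$ by construction.

Suppose that $S$ is consistent with $\mathcal T$, or with a type in which none of the four matrices occurs. Then $(\varphi_\theta(w_i,w_j))_{i,j}$ completes the partial matrix, and all its submatrices with at least two lines split. So the algorithm never rejects, whichever splits it chooses. This proves both its correctness and the extension claim.

To implement step 2, try the four values of $(t_0,t_1)$. Draw an arc from row to column for each specified entry different from $t_0$, and from column to row for each one different from $t_1$. The admissible sets $L_0$ are exactly the non-empty proper subsets that no arc leaves. Computing strongly connected components finds one if it exists. There are $O(n)$ calls, so the total time is $O(n(n+|S|))$ on a random access machine. ∎

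The hypothesis returned is a labeled tree with $2n$ leaves. It can be written down in $O(n\log n)$ bits.

## 6. Conclusions

If P $\ne$ NP, the tree type fits every sample of sparseness 2 that any efficiently trainable non-universal type can fit. Whether a network has such an extension can be read off from two small matrices. The result concerns fixed types, and it does not address networks whose first layer grows with the number of inputs.

Three questions are not settled here.

1. We do not know whether Theorem 2 holds with $Q$ in place of $P$. The proof of Theorem 9 may pass to another matrix occurring in $\mathcal H$.
2. Theorem 1(a) provides a tractable extension. It does not classify the consistency problems of the types that $\mathcal T$ extends.
3. Hardness carries over to every larger sparseness, but the algorithm does not. Is there a greatest tractable type at sparseness 3, once look-up tables are suitably excluded?

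## Appendix A. An NP-Hard Coloring Problem

A *projection game* is a bipartite multigraph with a map $\pi_e:[R]\to[R']$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use two known results.

**Games theorem.** *There is a constant $m$ such that, for every $\varepsilon>0$, 3SAT reduces in polynomial time to projection games with constant $R,R'$ in which all fibers of all $\pi_e$ have size at most $m$. Satisfiable formulas give satisfiable games. For unsatisfiable formulas, no labeling satisfies more than an $\varepsilon$ fraction of the edges.* Fei et al. (2026, Theorem 1.6) obtain $m=4$, and OpenAI (2026) obtains $m=2$.

**Haight's theorem** (Haight, 1973; in this form, Anbalagan et al., 2015, Corollary 4.2). *For every $t$ there are $q$ and $Z\subseteq\mathbb Z_q$ such that $Z-Z=\mathbb Z_q$ and the $t$-fold sumset $tZ$ does not contain $0$.*

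The proof combines the reduction of Dinur et al. (2009) with the digraphs of Anbalagan et al. (2015). It then passes to arc digraphs, as Guruswami and Sandeep (2020) and Krokhin et al. (2023) do, and uses markers in the manner of Krieger (1982).

**Proof of Lemma 4** Put $g=N^2$, and apply Haight's theorem with $t=((m^2+1)g)!$. Let $H$ be the digraph on $\mathbb Z_q$ with an arc $a\to b$ if $b-a\in(m^2+1)Z$. It has no closed walk of length between 1 and $g$, since repeating such a walk would put 0 in $tZ$.

*A coupling.* Any $j$ elements lie in a translate of $jZ$. Indeed, suppose $z_1,\dots,z_j\in a+jZ$, and write $z_{j+1}-z_1=z-z'$ with $z,z'\in Z$. Then all $j+1$ elements lie in $a-z'+(j+1)Z$.

Call $x,y\in\mathbb Z_q^m$ *compatible* if $x_i\to y_j$ for all $i,j$. A translate of a vector adds the same element to all coordinates. For any $x$ and $y$, translating either one puts all $m^2$ differences $y_j-x_i$ into $m^2Z$. Then $x$ is compatible with $y+z$ for every $z\in Z$.

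So every $x$ is compatible with a translate of every $y$. Since $Z-Z=\mathbb Z_q$, any two translates of $y$ also have a common compatible $x$. Hence the compatibility graph is connected.

Choose $x,y$ uniformly and independently, and replace $y$ by a uniformly chosen compatible translate. The resulting law is invariant under simultaneous translation, so both marginals are uniform. It is a connected coupling, and so are its projections to fewer coordinates. Let $\gamma$ be its least non-zero probability.

*Reduction to $H$.* Given $h'$, take $L$ from Lemma 5 with $k=1$ and $\delta=h'^{-2}$. Take a game with $\varepsilon<1/(h'L^2)$. The digraph $G_0$ has the vertices $(u,x)$, where $u$ is a left vertex and $x\in\mathbb Z_q^R$. For edges $e=(u,v)$ and $e'=(u',v)$, draw an arc $(u,x)\to(u',y)$ if $x_i\to y_j$ whenever $\pi_e(i)=\pi_{e'}(j)$. Given a satisfying labeling, evaluating $x$ at the label of $u$ maps $G_0$ to $H$.

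Suppose that $G_0$ has a proper $h'$-coloring. For each $u$, choose a color whose class has density at least $1/h'$ in $\mathbb Z_q^R$. Let $f_u$ be the indicator of this class, and let $I_u$ be the list of the family $\{0,f_u\}$ under the uniform distribution.

If $u,u'$ as above chose the same color, then $f_u(x)f_{u'}(y)$ vanishes when the fibers of $\pi_e$ and $\pi_{e'}$ are coupled as just described. By Lemma 5, $\pi_e(I_u)$ meets $\pi_{e'}(I_{u'})$.

Label each $u$ randomly from $I_u$. Label each $v$ randomly from $\pi_{e'}(I_{u'})$, for a random edge $e'=(u',v)$. Use any label if a list is empty. Two independent random edges at $v$ have the same chosen color with probability at least $1/h'$. So the expected fraction of satisfied edges is at least $1/(h'L^2)$, and the formula is satisfiable.

*From $H$ to $D_N$.* Let $\partial^jG_0$ be the digraph of walks of length $j$ in $G_0$, where each walk of length $j+1$ gives an arc from its prefix to its suffix. A proper $h$-coloring of $\partial^{j+1}G_0$ gives a proper $2^h$-coloring of $\partial^jG_0$: color each vertex by the set of colors of its outgoing arcs (Harner and Entringer, 1972).

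Put $r=(q+3)g$ and $G=\partial^{2r}G_0$. For a sufficiently large constant $h'$, unsatisfiable formulas yield a digraph $G$ without a proper $h$-coloring. Satisfiable formulas yield a homomorphism $G\to\partial^{2r}H$. It remains to map $\partial^{2r}H$ to $D_N$.

Consider a two-sided infinite walk in $H$. For $a=0,\dots,q-1$ in turn, mark each position with value $a$ that has no earlier mark within distance $g$. Equal values are more than $g$ apart, so the gaps between consecutive marks lie between $g+1$ and $2g+1$. Each such number is a sum of terms $N$ and $N+1$. For each of these lengths fix a closed walk at $o$, and use these walks to fill the gaps.

The result is a walk in $D_N$. Its vertex at any position is a fixed function of the values within distance $r$ of that position. Every finite walk in $H$ extends to an infinite one, so this function is the required homomorphism. ∎

## Appendix B. Lists for Matrices of Bounded Dimension

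For matrices of the form $f(x)g(y)$, Lemma 5 is essentially contained in Dinur et al. (2009) and Mossel (2010). For general matrices we interpolate between the coupling and the product distribution, and we bound the derivative by Dudley's chaining method.

Throughout, $C\ge1$ denotes constants depending only on $k,m,\gamma$. Put $\omega(a)=a\ln(e/a)$, with $\omega(0)=0$. This function is increasing and concave on $[0,1]$. We use three standard facts.

**Nets** (Dudley, 1978). Under any distribution, a family of VC dimension at most $k$ contains an $L^1$-net of radius $\tau\le1$ and size at most $(2/\tau)^C$.

**Maximal inequality.** Suppose that $Z_1,\dots,Z_R$ satisfy $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2s^2}$ for $0\le\lambda\le1/b$. For an event $E$ of probability $\pi>0$ and $\Lambda=\ln(eR/\pi)$,
$$\mathbb E[1_E\max_iZ_i]\le\pi(2s\sqrt\Lambda+b\Lambda). \tag{3}$$
Indeed, Jensen's inequality bounds the conditional mean by $\Lambda/\lambda+\lambda s^2$, and we take $\lambda=\min\{\sqrt\Lambda/s,1/b\}$. For a sum $\sum a_iX_i$ of independent centered variables with $|X_i|\le1$ and variance at most $t$, one may take $s=\sqrt t\|a\|_2$ and $b=\|a\|_\infty$. For uniform signs one may take $s=\|a\|_2$ and $b=0$.

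**Hypercontractivity** (O'Donnell, 2014, Chapter 10). Write $f=\sum_Sf^{=S}$ for the orthogonal decomposition on a finite product space. If all atoms of the factors are at least $\lambda$, $r>2$, and $0\le\rho\le(r-1)^{-1/2}\lambda^{1/2-1/r}$, then $\|\sum_S\rho^{|S|}f^{=S}\|_r\le\|f\|_2$.

**Lemma 10** *Let $x,y$ be independent finite random variables. Let $\xi_i=\xi_i(x)$ be independent uniform signs, and let $\zeta_i=\zeta_i(y)$ be independent bits of mean $t\in(0,1/2]$. Let the columns of the binary matrix $F$ have VC dimension at most $k$, and put*
$$g_i=\frac{\mathbb E[F\xi_i(\zeta_i-t)]}{t(1-t)}.$$
*Then, for $0<\tau\le1$,*
$$\sum_i|g_i|\le C\Big(t^{-1/2}\omega(\mathbb EF)+\sqrt\tau/t+\tau^{-C}\max_i|g_i|\Big).$$

**Proof** Write $f_y=F(\cdot,y)$. Call $i$ *heavy* if $|\mathbb E_xf_y\xi_i|>\tau$ for some $y$. A net of radius $\tau/2$ and Bessel's inequality show that there are at most $C\tau^{-C}$ heavy indices. They account for the last term.

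On the other indices put $v(f)=(\mathbb E_xf\xi_i)_i$ and $Z(a)=\sum_i\operatorname{sgn}(g_i)a_i(\zeta_i-t)$. These indices contribute $\mathbb E_yZ(v(f_y))/(t(1-t))$.

For $j\ge0$ let $E_j$ be the event $\mathbb E_xf_y>2^{-j}$. On $E_j$, let $f_{y,j}$ be a point nearest to $f_y$ in a net of columns of radius $2^{-j}$. Off $E_j$, let $f_{y,j}=0$. Then
$$v(f_y)=\sum_{j\ge1}\Delta_j,\qquad\Delta_j=v(f_{y,j}-f_{y,j-1}).$$

The vector $\Delta_j$ vanishes off $E_j$ and takes at most $2^{Cj}$ values. The function $f_{y,j}-f_{y,j-1}$ is bounded by 1, and its support has probability at most $3\cdot2^{-j}$. Therefore
$$\|\Delta_j\|_2\le C2^{-j}\sqrt j,\qquad\|\Delta_j\|_\infty\le\min\{2\tau,3\cdot2^{-j}\}\le3\sqrt\tau\,2^{-j/2}.$$
The first bound is (3) applied to $\pm\sum a_i\xi_i$ for unit vectors $a$. With $a_j=2^{-j}\Pr[E_j]$, another application of (3) gives
$$\mathbb EZ(\Delta_j)\le C\sqrt t\,\omega(a_j)+C\sqrt\tau\,j2^{-j/2}.$$

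It remains to show $\sum_j\omega(a_j)\le C\omega(\phi)$, where $\phi=\mathbb EF$. Since $\sum_ja_j\le2\phi$, the terms with $a_j\ge\phi^2$ sum to at most $4\omega(\phi)$. Each other term is at most $Ca_j^{3/4}\le C\phi2^{-j/4}$. ∎

**Proof of Lemma 5** We may assume $\delta\le1$. Let $\mu_i$ be the coupling in block $i$, with marginals $p_i,q_i$, and restrict to their supports. Let $\phi(\varepsilon)$ be the mean of $F$ under
$$\lambda_\varepsilon=\bigotimes_i\big((1-\varepsilon)\mu_i+\varepsilon\,p_i\times q_i\big).$$
Then $\phi(0)=0$ and $\phi(1)\ge\delta$.

*Step 1: the derivative.* In block $i$, join row values $a,a'$ if they have a common neighbor $b_0$ in the support of $\mu_i$. This graph is connected. Fix a spanning tree, with a choice of $b_0$ for each of its edges.

The signed measure $p_i\times q_i-\mu_i$ has zero marginals. Expand each of its columns along the tree. Writing $1_a$ for a point mass, this expresses the measure as a combination of at most $\gamma^{-2}$ terms
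$$(1_a-1_{a'})\otimes(1_b-1_{b_0}),\qquad b\ne b_0,$$
with coefficients bounded by 2. For such a term put
$$D_iF=F(a,b)-F(a',b)-F(a,b_0)+F(a',b_0),$$
which is a function of the other blocks. Given $\varepsilon$, choose in each block the term maximizing $|\mathbb E_{\lambda_\varepsilon}D_iF|$. Blocks with no terms are omitted from sums over $i$. Then $|\phi'(\varepsilon)|\le C\sum_i|\mathbb ED_iF|$.

*Step 2: conditional independence.* Fix $0\le\vartheta\le\varepsilon/2$. Generate $\lambda_\varepsilon$ by first drawing a *context* $c_i$ independently in each block:

- With probability $\vartheta$ the block is *blank*, and it follows $p_i\times q_i$.
- With probability $\gamma^2$ it is *active*, provided that it has a term. The row value is then uniform on $\{a,a'\}$. Independently, the column value is $b$ with probability $t=\varepsilon/2$, and $b_0$ otherwise.
- In the remaining case, $c_i$ specifies both values.

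This is possible. After the blank part is removed, every pair has mass at least $\varepsilon\gamma^2/2$, and $(a,b_0),(a',b_0)$ have mass at least $\gamma^2/2$. After the active part is also removed, every pair retains at least $\varepsilon\gamma^2/4$.

Given $c$, the variables $x$ and $y$ are independent. Let $G_i=\mathbb E[D_iF\mid c]$. This does not depend on $c_i$, so
$$\sum_i|\mathbb ED_iF|\le\gamma^{-2}\,\mathbb E\sum_{i\text{ active}}|G_i|.$$
For active blocks, $G_i$ equals $2g_i$ in the notation of Lemma 10. That lemma and the concavity of $\omega$ give
$$|\phi'(\varepsilon)|\le C\Big(\varepsilon^{-1/2}\omega(\phi(\varepsilon))+\sqrt\tau/\varepsilon+\tau^{-C}\,\mathbb E\max_i|G_i|\Big). \tag{4}$$
We keep this value of $C$ from now on.

*Step 3: the last term must be large somewhere.* We have $|G_i|\le2$. Taking $\tau=\varepsilon^{1/(2C)}$ in (4) and integrating gives $\phi(\varepsilon)\le C'\varepsilon^{1/(4C)}$, where $C'$ depends only on $C$. Choose $\beta\in(0,1)$ with
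$$\ln\ln(e/\beta)>\ln\ln(2e/\delta)+2(C+1).$$
Then choose $\varepsilon_0\in(0,1)$ with $C'\varepsilon_0^{1/(4C)}\le\beta$, choose $\tau$ with $C\sqrt\tau/\varepsilon_0\le\beta/2$, and set $\vartheta=\varepsilon_0/2$. Below, $\kappa_1,\kappa_2,\dots$ are positive constants depending only on $k,m,\gamma,\delta$.

Suppose that $C\tau^{-C}\mathbb E\max_i|G_i|\le\beta/2$ for all $\varepsilon\in[\varepsilon_0,1]$. Then $\psi=(\phi+\beta)/2$ satisfies
$$\psi(\varepsilon_0)\le\beta,\qquad\psi'\le(C+1)\varepsilon^{-1/2}\omega(\psi).$$
So $\ln\ln(e/\psi)$ decreases by at most $2(C+1)$ on this interval. This contradicts $\psi(1)\ge\delta/2$. We may therefore fix $\varepsilon\ge\varepsilon_0$ with
$$\mathbb E\max_i|G_i|\ge\kappa_1. \tag{5}$$

*Step 4: restrictions that do not depend on the coupling.* Put $\eta=\vartheta/(2m)$. An *$\eta$-restriction* of a product distribution hides each coordinate independently with probability $\eta$ and reveals the others.

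Define an observation $u$ of $(x,y)$ as follows. In non-blank blocks reveal everything. In a blank block, choose a hidden set independently on each side. If that side has $m'$ coordinates, a non-empty set $S$ is chosen with probability $\eta^{|S|}(1-\eta)^{m'-|S|}/\vartheta$. The empty set receives the rest, which is at least $1/2$. The observation $u$ records only the hidden sets and the revealed values.

The row half of $u$ is exactly an $\eta$-restriction of $\nu$, and the column half is an $\eta$-restriction of $\nu'$. Given $u$ and $c$, the hidden coordinates are independent and have their original distributions. Hence $H_i=\mathbb E[D_iF\mid u]$ satisfies $G_i=\mathbb E[H_i\mid c]$.

Call block $i$ *open* if it is hidden entirely on both sides. This has probability at least $\kappa_2$. For an open block,
$$H_i=\mathbb E[F\chi_i\chi_i'\mid u],\qquad\chi_i=\frac{1_a}{p_i(a)}-\frac{1_{a'}}{p_i(a')},\qquad\chi'_i=\frac{1_b}{q_i(b)}-\frac{1_{b_0}}{q_i(b_0)}.$$
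The functions $\chi_i,\chi'_i$ are centered and bounded by $1/\gamma$. Bessel's inequality gives $\sum_{i\text{ open}}H_i^2\le\gamma^{-4}$. Since $H_i$ does not depend on $u_i$,
$$\sum_i\|H_i\|_2^2\le\gamma^{-4}/\kappa_2. \tag{6}$$

*Step 5: one fixed block is responsible.* For every value of $u_j$, the conditional probability that block $j$ is blank is at least some $\kappa_3<1$. Consequently $\mathbb E\operatorname{Var}(f\mid c_j)\ge\kappa_3\operatorname{Var}f$ for every function $f$ of $u_j$. So conditioning on $c_j$ contracts centered functions by the factor $\rho=\sqrt{1-\kappa_3}$ in $L^2$.

The pairs $(c_j,u_j)$ are independent. Taking tensor products yields $\|G_i^{=S}\|_2\le\rho^{|S|}\|H_i^{=S}\|_2$ for every set $S$ of blocks. All atoms of the contexts are at least $\varepsilon_0\gamma^2/4$. Hypercontractivity thus gives $\|G_i\|_r\le\|H_i\|_2$ for a constant $r>2$. By (5) and (6),
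$$\kappa_1^r\le\sum_i\|G_i\|_r^r\le\frac{\gamma^{-4}}{\kappa_2}\max_i\|H_i\|_2^{r-2}.$$
Hence some fixed $i$ has $\|H_i\|_2\ge\kappa_4$. Recall that $|H_i|\le2$ and that $H_i$ is independent of $u_i$. So, with probability at least $\kappa_5$, block $i$ is open and $|H_i|\ge\kappa_4/2$.

In that event some column of $F$, restricted by the row half of $u$, is a function $f$ with $|\mathbb Ef\chi_i|\ge\gamma\kappa_4/2$. Some non-empty set $S$ of coordinates in row block $i$ then has
$$\|f^{=S}\|_2\ge2^{-m-1}\gamma^2\kappa_4.$$

*Step 6: the lists.* Let $\kappa=\min\{2^{-m-1}\gamma^2\kappa_4,\ \kappa_5/m\}$. Call a coordinate *relevant* for a restriction if it lies in a set $S$ of at most $m$ hidden coordinates such that $\|f^{=S}\|_2\ge\kappa$ for some restricted member $f$ of $\mathcal X$.

The restricted family has an $L^2$-net of radius $\kappa/2$ and bounded size. Each member of the net has at most $4/\kappa^2$ components of norm at least $\kappa/2$. So every restriction has at most $L_0$ relevant coordinates, for a constant $L_0$.

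Let $I(\mathcal X,\nu)$ consist of the coordinates that are relevant for an $\eta$-restriction with probability at least $\kappa$. It has at most $L=\lceil L_0/\kappa\rceil$ elements, and its definition involves neither the coupling nor the blocks. By Step 5 it meets row block $i$. The last paragraph of Step 5 is symmetric in rows and columns, so $I(\mathcal Y,\nu')$ meets column block $i$. ∎
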